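# Two-step Bayesian inference for misspecified partial differential equation models: a Bernstein–von Mises theorem below the root-n smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step Bayesian methods infer the parameter of a partial differential equation (PDE) by projecting a nonparametric posterior for the regression function. For an equation of order $\alpha\ge1$ in $s$ variables, the Bernstein–von Mises theorem of Bhaumik, Shi and Ghosal requires a correctly specified model, a random design and smoothness $m>\max(\alpha+2s,\,2\alpha+s/2)$. We construct a conjugate first step and a second-order projection for which the theorem holds, with asymptotically exact coverage, whenever $m>\max(\alpha,\,s/4,\,s/2-2\alpha)$, subject to identifiability and nondegeneracy conditions. For $s\le4\alpha$ the smoothness requirement is just $m>\alpha$. The regression function need not solve the equation, the responses need only six moments and a continuous positive variance function, and the design may be any evenly spread fixed or random one. If $m>\max(2\alpha+s/4,\,s/2)$, the rate is $n^{-1/2}$ and the tuning does not depend on $m$. Below this threshold the tuning uses $m$, and the normal limit comes from a quadratic form. A lower bound for fixed designs shows that, when misspecification is allowed, the threshold is sharp and our contraction rates are minimax, exactly if $s\le7\alpha$ and up to logarithms otherwise. Exact coverage below the threshold costs an arbitrarily slowly growing factor in the rate.

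**Keywords:** Partial differential equation, Generalized regression, Projection posterior, Bernstein–von Mises theorem, Misspecification, Quadratic functional, Minimax rate.

## 1. Introduction

Let a response $Y$ have mean $f(t)$ at a predictor value $t\in[0,1]^s$. Write $Jf=(D^rf:|r|\le\alpha)$ for the partial derivatives of $f$ up to order $\alpha$. Suppose that $f$ is described, exactly or approximately, by
$$F(t,Jf(t),\theta)=0, \tag{1.1}$$
where $F$ is known and smooth and $\theta\in\Theta\subset\mathbb R^p$. Given a weight function $w$, the parameter attached to $f$ is
$$\chi(f)=\arg\min_{\theta\in\Theta}\int F(t,Jf(t),\theta)^2\,w(t)\,dt. \tag{1.2}$$
It is the true parameter when (1.1) holds and the best-fitting parameter otherwise. We ask how smooth $f$ must be for a posterior distribution of $\chi(f)$ to give confidence sets of the right level and size.

For ordinary differential equations, the idea of smoothing the data and then minimizing the residual of the equation goes back to Varah [23]. Brunel [9] and Gugushvili and Klaassen [14] proved $\sqrt n$-consistency of such estimators. Bhaumik and Ghosal [3, 4] applied the second step to draws from a spline posterior and obtained Bernstein–von Mises theorems for the resulting projection posteriors.

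For PDEs, Xun et al. [24] studied penalized spline methods. Our starting point is the work of Bhaumik, Shi and Ghosal [5] on exponential family responses. Their Theorem 2.1 asserts posterior normality of (1.2) on the $n^{-1/2}$ scale when the regression function has $m>\max(\alpha+2s,\,2\alpha+s/2)$ derivatives. Both the equation and the response family must be correct, and misspecified generalized regression is left open in their Section 6. More recently, Atchadé and Mukherjee [2] proved a Bernstein–von Mises theorem for a quasi-posterior built from a first-order debiased version of the same criterion. They assume a correct equation, a known design distribution and sub-Gaussian errors. Magra, van der Meulen and van der Vaart [17] treated a parabolic problem through the full likelihood. Outside differential equations, bias-corrected posteriors for functionals were studied by Castillo and Rousseau [11], Yiu et al. [25] and Rosa [21]. All these Bernstein–von Mises theorems concern the $n^{-1/2}$ scale.

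We prove a Bernstein–von Mises theorem that also covers smoothness levels at which no estimator attains the rate $n^{-1/2}$. Under identifiability and nondegeneracy conditions, it gives exact asymptotic coverage for $m>\max(\alpha,s/4,s/2-2\alpha)$. For a second-order equation in at most eight variables this means $m>2$, barely more than is needed to write the equation down. The rate is $n^{-1/2}$ for $m>\max(2\alpha+s/4,s/2)$, and a lower bound shows that this threshold is sharp for fixed designs when the equation may be misspecified. The theorem allows misspecification of both the equation and the response distribution.

The parameter is that of [5], and no PDE solver is used, but both steps of the method are changed. The first step uses a normal working likelihood with local variances. The second replaces $\chi$ by a corrected quadratic expansion. We make no claim that the unmodified procedure of [5] has these properties.

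Several ingredients come from the frequentist theory of functionals. The exponent $4(m-\alpha)/(4m+s)$, for $s=1$, and the associated lower-bound construction are due to Bickel and Ritov [7] and Birgé and Massart [8], in density estimation. Expansion around a pilot estimator is used in [8] and by Laurent [16]. Robins et al. [20] proved asymptotic normality of quadratic estimators at rates slower than $n^{-1/2}$. Products of two prediction errors serve as variance estimates in Kline, Saggio and Sølvsten [15]. We find that the direct projection triples the quadratic part of the variance, as Cattaneo, Crump and Jansson [12] found for the bootstrap. Our remedy parallels the recentering of bootstrapped degenerate U-statistics by Arcones and Giné [1].

Integrals are over $[0,1]^s$. We write $C^m$ for the Hölder space, which for integer $m$ consists of the $m$ times continuously differentiable functions, and $H^j$ for the $L_2$-Sobolev space. The symbol $\|\cdot\|$ denotes a Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. Bounds on vector-valued forms are read componentwise. Dots denote derivatives in $\theta$, and $\mathrm D(X)$ is the dispersion matrix of $X$. We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, $a_n\ll b_n$ for $a_n=o(b_n)$, and $\Rightarrow$ for weak convergence.

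Section 2 describes the method and states the results. They are proved in Section 3, using lemmas collected in Section 4. Section 5 works out two examples, and Section 6 discusses limitations.

## 2. Method Descriptions and Main Results

The data $\mathbb D_n$ consist of pairs $(t_i,Y_i)$ with
$$Y_i=f_0(t_i)+\varepsilon_i .$$
They are split into a main sample of size $n$ and a pilot sample of size $n_0\asymp n/\log n$. Random predictors are handled by conditioning on them. We assume the following, for a constant $C$.

**(A1)** The errors are independent, with $\mathrm E\varepsilon_i=0$, $\mathrm E\varepsilon_i^2=v(t_i)$ and $\mathrm E\varepsilon_i^6\le C$. The unknown function $v$ is continuous and $C^{-1}\le v\le C$.

**(A2)** Every axis-parallel cube $U\subset[0,1]^s$ of volume $|U|\ge(\log n)^3/n$ contains between $C^{-1}n|U|$ and $Cn|U|$ main design points. It contains between $C^{-1}n_0|U|$ and $Cn_0|U|$ pilot design points.

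For independent predictors with a density bounded above and away from zero, (A2) holds with probability tending to one, by the Chernoff bound on a grid of cubes. For an equispaced design, partition the domain into cubes of volume about $(\log n)^2/n$ and assign $\lceil\log n\rceil$ points of each to the pilot sample.

**Remark 2.1.** In [5] the responses have density $\exp\{y\xi-\psi(\xi)\}$, and the equation is stated for the natural parameter $\xi=(\psi')^{-1}\circ f$. By the chain rule, its residual is a smooth function of $(t,Jf,\theta)$. Working with the mean therefore leaves the parameter (1.2) unchanged, and (A1) holds with $v=\psi''\circ(\psi')^{-1}\circ f_0$.

It costs nothing to allow $\alpha\ge0$ and a more general criterion,
$$R_f(\theta)=\Psi\Big(\int G(t,Jf(t),\theta)\,w(t)\,dt\Big),\qquad \chi(f)=\arg\min_{\theta\in\Theta}R_f(\theta), \tag{2.1}$$
where $G$ may be vector-valued. The choice $G=F^2$, $\Psi(y)=y$ gives (1.2).

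**(A3)** The set $\Theta$ is compact. For some $f_*\in C^m$, the function $R_{f_*}$ has a unique minimizer $\theta_*$, which is interior to $\Theta$ and has a nonsingular Hessian $M$. The functions $\Psi$ and $w$ are infinitely differentiable, as is $G(t,x,\theta)$ for $(t,x)$ near the graph of $Jf_*$. On the boundary of $[0,1]^s$, $D^rw=0$ for $|r|<\alpha$.

The function $f_*$ is not used by the method and need not solve (1.1). The truth $f_0$ ranges over
$$\mathcal F=\{f:\|f\|_{C^m}\le C_0,\ \|f-f_*\|_{C^\alpha}\le\eta\},$$
where $C_0>\|f_*\|_{C^m}$ and $\eta>0$ is a sufficiently small constant. Put $\theta_0=\chi(f_0)$. Our limits hold along every sequence of functions in $\mathcal F$, error laws and designs for which the constants in (A1)–(A2) and the modulus of continuity of $v$ are fixed. They are thus uniform, and pointwise statements follow by taking $f_0=f_*$.

### 2.1. Second-Order Two-Step Bayesian Method

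Let
$$m_1=\max(2\alpha+s/4,\ s/2),\qquad \bar m=\min(m,m_1).$$
Fix an integer $\ell>\max(m_1,\alpha+1)$. If $m>\ell$, we replace $m$ by $\ell$ in the upper bounds. Choose powers of two $k_0,k,K$ such that, for some $c_0>0$,
$$K^s\asymp\frac n{(\log n)^4},\qquad k_0\asymp n^{1/(2\bar m+s)},\qquad n^{c_0}k_0\le k\ll K. \tag{2.2}$$
Let $\mathbb S_j$ be the space of tensor-product splines of order $\ell$ with $j-1$ equispaced interior knots in each coordinate. Let $S_j$ be the $L_2$-projection onto $\mathbb S_j$, and put $S=S_k$.

*First step.* Divide the domain into $K^s$ equal cubes, called cells. Let $\mathbb P$ consist of the functions that are, on each cell, polynomials of degree less than $\ell$ in each variable. Then $\mathbb S_{k_0}\subset\mathbb S_k\subset\mathbb P$. On a cell $c$, write $f=\beta_c^T\phi_c$ for an $L_2(c)$-orthonormal polynomial basis $\phi_c$. This identifies $\mathbb P$ isometrically with a Euclidean space having one block of coordinates per cell.

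For the $n_c$ main observations in $c$, use the working model $Y_i\sim N(f(t_i),\sigma_c^2)$. Independently over cells, give $\beta_c$ a flat prior and $\sigma_c^2$ an inverse gamma $(1,1)$ prior. Let $\Gamma_c=\sum_{t_i\in c}\phi_c(t_i)\phi_c(t_i)^T$, and let $\hat\beta_c$ and $\mathrm{RSS}_c$ be the least squares estimate and the residual sum of squares. The posterior factorizes over cells, with
$$\beta_c\mid\sigma_c^2,\mathbb D_n\sim N(\hat\beta_c,\sigma_c^2\Gamma_c^{-1}),\qquad \frac{2+\mathrm{RSS}_c}{\sigma_c^2}\ \Big|\ \mathbb D_n\sim\text{chi-square}(n_c-\ell^s+2). \tag{2.3}$$
Denote the posterior mean of $f$ by $\hat f$. Let $\tilde f$ be the image under $S_{k_0}$ of the cellwise least squares fit to the pilot sample.

*Second step.* By Lemma 4.1, $\chi$ is Fréchet differentiable to all orders near $f_*$ in $C^\alpha$. For $h,h'\in L_2$, define
$$L_gh=\chi'(g)[Sh],\qquad H_g(h,h')=\tfrac12\chi''(g)[Sh,Sh'].$$
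The form $H_g$ multiplies the noise in a cell by itself, which creates bias. We remove these products while hardly changing the form on smooth functions.

Group the cells into runs of four consecutive cells along the first coordinate. For each cell $c$, choose cells $c',c''$ in its run so that $c,c',c''$ are distinct. For $h\in\mathbb P$, let $h_c$ be the polynomial that agrees with $h$ on $c$, and set
$$\nabla_1h=\sum_c(h_c-h_{c'})1_c,\qquad \nabla_2h=\sum_c(h_c-h_{c''})1_c,$$
$$\Delta_g(h)=\sum_cH_g(1_c\nabla_1h,\,1_c\nabla_2h),\qquad Q_g(h)=H_g(h,h)-\Delta_g(h).$$
With two arguments, $\Delta_g$ and $Q_g$ denote the associated symmetric bilinear forms. The projection map is
$$\chi_n(f)=\chi(\tilde f)+L_{\tilde f}(f-\tilde f)+Q_{\tilde f}(f-\tilde f). \tag{2.4}$$
If $\chi$ is not twice differentiable at $\tilde f$, an event whose probability tends to zero, set all three terms to zero.

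Let $\hat\theta=\chi_n(\hat f)$. A posterior draw $f$ gives a *direct* draw $\vartheta$ and a *recentered* draw $\theta$:
$$\vartheta=\chi_n(f),\qquad \theta=\hat\theta+L_{\tilde f}(f-\hat f)+Q_{\tilde f}(f-\hat f). \tag{2.5}$$
Both have posterior mean $\hat\theta$. The criterion is minimized only once, at $\tilde f$.

To describe the limit, let $v_c$ be the value of $v$ at the center of $c$. Let $W\in\mathbb P$ have independent blocks $W_c\sim N(0,v_c\Gamma_c^{-1})$. Put
$$V_{n1}=\mathrm D(L_{f_0}W),\qquad V_{n2}=\mathrm D(Q_{f_0}(W)),\qquad V_n=V_{n1}+V_{n2},$$
$$\tau_n=n^{-1/2}+k^{2\alpha+s/2}/n,\qquad b_n=k^{-2(m-\alpha)}+K^{-m}.$$

**Theorem 2.1.** *Assume (A1)–(A3), $m>\max(\alpha,s/4)$ and (2.2). Let $B$ be a fixed $q\times p$ matrix and let $0<\gamma<1$.*

*(i) We have $\hat\theta-\theta_0=O_P(\tau_n+b_n)$, and the posteriors of $\theta$ and $\vartheta$ contract around $\theta_0$ at the rate $\tau_n+b_n$.*

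*(ii) If the smallest eigenvalue of $BV_nB^T$ is $\gtrsim\tau_n^2$, then*
$$\big\|\Pi(B\theta\in\cdot\mid\mathbb D_n)-N(B\hat\theta,\,BV_nB^T)\big\|_{TV}\overset P\to0,$$
$$\big\|\Pi(B\vartheta\in\cdot\mid\mathbb D_n)-N\big(B\hat\theta,\,B(V_{n1}+3V_{n2})B^T\big)\big\|_{TV}\overset P\to0.$$
*If also $b_n\ll\tau_n$, then $(BV_nB^T)^{-1/2}B(\hat\theta-\theta_0)\Rightarrow N(0,I_q)$.*

*(iii) Suppose that $\operatorname{tr}(BV_nB^T)\gtrsim\tau_n^2$ and $b_n\ll\tau_n$. Then the $(1-\gamma)$-credible ball for $B\theta$ centered at $B\hat\theta$ has radius of order $\tau_n$ in probability, and its coverage of $B\theta_0$ tends to $1-\gamma$. The corresponding ball for $B\vartheta$ has asymptotic coverage at least $1-\gamma$.*

The variance conditions can be checked from the equation. For the criterion (1.2), define the $\mathbb R^p$-valued principal symbol
$$\Lambda(t,\nu)=-w(t)M^{-1}\sum_{|r|=|r'|=\alpha}\frac{\partial^3F^2}{\partial x_r\,\partial x_{r'}\,\partial\theta}(t,Jf_*(t),\theta_*)\,\nu^{r+r'},\qquad \nu\in\mathbb R^s, \tag{2.6}$$
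where $x_r$ is the argument of $F$ occupied by $D^rf$. The definition for a general criterion follows Lemma 4.1. Consider two nondegeneracy conditions.

**(N1)** The linear map $B\chi'(f_*)$ is onto $\mathbb R^q$.

**(N2)** We have $\alpha\ge1$, and the $q$ components of $B\Lambda$ are linearly independent functions of $(t,\nu)$.

**Proposition 2.1.** *Under the assumptions of Theorem 2.1, with $\eta$ small enough, (N1) implies $BV_{n1}B^T\gtrsim n^{-1}I_q$, and (N2) implies $BV_{n2}B^T\gtrsim k^{4\alpha+s}n^{-2}I_q$.*

Condition (N1) holds with $B=I_p$ if $f_*=f_{\theta_*}$ belongs to a family of solutions $f_\theta$ that is Lipschitz in $\theta$ for the $C^\alpha$-norm. Indeed, $\chi(f_\theta)=\theta$, so $u^T\chi'(f_*)=0$ gives $u^T(\theta-\theta_*)=O(\|\theta-\theta_*\|^2)$ and hence $u=0$.

### 2.2. The Root-n Range

If $m\ge2\alpha$, then $\chi'(f_0)[h]=\int Ah$ for a continuous function $A$; see Lemma 4.2.

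**Corollary 2.1.** *Assume (A1)–(A3), (N1) with $B=I_p$, and $m>m_1$. Take $K$ and $k_0$ as in (2.2), and $k\asymp n^{1/(4\alpha+s)}/(\log n)^5$. None of these choices depends on $m$. Then the eigenvalues of $V_{n1}$ are of order $n^{-1}$, the posteriors of $\theta$ and $\vartheta$ are within $o_P(1)$ of $N(\hat\theta,V_{n1})$ in total variation, and*
$$V_{n1}^{-1/2}(\hat\theta-\theta_0)\Rightarrow N(0,I_p).$$
*If $f_0$ and $v$ are fixed and the predictors are independent draws from a positive continuous density $q_0$, then $nV_{n1}\to\int AA^Tv/q_0$ in probability.*

**Remark 2.2.** Suppose the equation has the form $\sum_rD^r\{F_r(t,Jf,\theta)\}=0$, with outer derivatives of any order. Following the weak-form approach of [10, 18], take a vector $\varphi$ of smooth test functions compactly supported in $(0,1)^s$. Put $G=\sum_r(-1)^{|r|}F_rD^r\varphi$, $\Psi=\|\cdot\|^2$, and $w=1$ on the support of $\varphi$. Only the derivatives inside the $F_r$ then count towards $\alpha$. For the heat, Burgers and Korteweg–de Vries equations this gives $\alpha=0$. Under (A3) and (N1) for this criterion, Corollary 2.1 then needs only $m>s/2$.

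### 2.3. Below the Root-n Threshold

**Corollary 2.2.** *Assume (A1)–(A3), $\alpha\ge1$ and $\max(\alpha,s/4,s/2-2\alpha)<m\le m_1$. Take $K$ and $k_0$ as in (2.2), put*
$$r_n=n^{-4(m-\alpha)/(4m+s)}+K^{-m},$$
*and choose $k$ with $k^{2\alpha+s/2}\asymp\omega_nnr_n$, where $1\le\omega_n\le\log n$.*

*(a) If $\omega_n=1$, both posteriors contract at the rate $r_n$.*

*(b) If $\omega_n\to\infty$ and $B\Lambda\not\equiv0$, the conclusions of Theorem 2.1(iii) hold with $\tau_n\asymp\omega_nr_n$. If (N2) also holds, so do all conclusions of Theorem 2.1(ii). In either case $V_{n1}=o(\tau_n^2)$.*

In case (b), the quadratic term alone determines the limit. For $q=1$, the 95% interval from $\theta$ has limiting coverage $0.95$. That from $\vartheta$ has limiting coverage $P(|Z|\le1.96\sqrt3)\approx0.9993$, where $Z$ is standard normal.

**Theorem 2.2.** *Assume (A2) for a fixed design, (A3), $\alpha\ge1$ and $m>\max(\alpha,s/4)$. Let the responses be independent and follow a natural exponential family with means $f(t_i)$, and let $f_*$ take values in the interior of its mean range. Suppose that $B=u^T$ satisfies (N1) and (N2). Put*
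$$\rho=\min\Big\{\frac12,\ \frac{4(m-\alpha)}{4m+s},\ \frac ms\Big\}.$$
*Then there is $c_1>0$ such that, for all large $n$ and every estimator $T_n$,*
$$\sup_{f\in\mathcal F}P_f\big(|T_n-u^T\chi(f)|\ge c_1n^{-\rho}\big)\ge\tfrac18 .$$

We have $\rho<1/2$ exactly when $m<m_1$, so the threshold in Corollary 2.1 cannot be lowered. The rate $r_n$ equals $n^{-\rho}$ up to a power of $\log n$. If $s\le7\alpha$, then $r_n\asymp n^{-\rho}$. To see this, note that $4m^2-3sm+4s\alpha$ then has negative discriminant, so that $m/s>4(m-\alpha)/(4m+s)$ for every $m$.

## 3. Proofs of the Main Results

**Proof of Theorem 2.1.** Put
$$\delta_n=k_0^{\alpha+s/2}n^{-1/2}\log n\asymp n^{-(\bar m-\alpha)/(2\bar m+s)}\log n,$$
which tends to zero. We first note that
$$k^{\alpha-m}\lesssim\delta_n,\qquad k^\alpha\delta_n/\sqrt n\ll\tau_n,\qquad \delta_n^3\ll\tau_n+b_n. \tag{3.1}$$
The first relation follows from $k\ge k_0$ and $m\ge\bar m$. The second holds because
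$$k^\alpha\delta_n/\sqrt n=(k^{2\alpha+s/2}/n)(k_0/k)^{\alpha+s/2}\log n.$$
For the third, suppose first that $\bar m=m_1$. Then $4m_1>6\alpha+s$ gives $\delta_n^3\ll n^{-1/2}$. If instead $\bar m=m$, use
$$\tau_n+b_n\ge k^{2\alpha+s/2}/n+k^{-2(m-\alpha)}\ge n^{-4(m-\alpha)/(4m+s)}$$
together with $3/(2m+s)>4/(4m+s)$, which is equivalent to $m>s/4$.

By Lemma 4.3, we may condition on a pilot sample with $\|\tilde f-f_0\|_{C^\alpha}\lesssim\delta_n$. All bounds below are uniform over such samples. A tilde on $L,H,\Delta,Q$ means the subscript $\tilde f$, and no subscript means $f_0$. Let
$$\bar f=\mathrm E\hat f,\qquad \bar h=\bar f-\tilde f,\qquad e=\hat f-\bar f,\qquad z=f-\hat f.$$

*Step 1: the bias.* Lemma 4.3 and (4.1)–(4.2) give $\|S\bar f-f_0\|_{C^\alpha}\lesssim k^{\alpha-m}$. Since $S\tilde f=\tilde f$, it follows that $\|S\bar h\|_{C^\alpha}\lesssim\delta_n$. Taylor's theorem at $\tilde f$ yields
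$$\chi_n(\bar f)=\chi(S\bar f)+O(\delta_n^3)-\tilde\Delta(\bar h).$$
For large $n$, $\tilde f$ is a single polynomial on each run of cells. Hence $\nabla_j\bar h=\nabla_j\bar f=O(K^{-m})$ uniformly, and (4.5) gives $\|\tilde\Delta(\bar h)\|\lesssim k^{2\alpha}K^{-2m}\le b_n$.

Expanding at $f_0$,
$$\chi(S\bar f)-\theta_0=\chi'(f_0)[Sf_0-f_0]+L(\bar f-f_0)+O(k^{-2(m-\alpha)}).$$
By Lemma 4.2 this is $O(k^{-2(m-\alpha)}+k^{(2\alpha-m)_+}K^{-m})=O(b_n)$. With (3.1), we obtain
$$\chi_n(\bar f)-\theta_0=O(b_n)+o(\tau_n). \tag{3.2}$$

*Step 2: reduction to Gaussian polynomials.* The definitions give the identities
$$\begin{aligned}
\hat\theta-\chi_n(\bar f)&=\tilde Le+2\tilde Q(\bar h,e)+\tilde Q(e),\\
\theta-\hat\theta&=\tilde Lz+\tilde Q(z),\\
\vartheta-\hat\theta&=\tilde Lz+2\tilde Q(\bar h,z)+2\tilde Q(e,z)+\tilde Q(z).
\end{aligned}$$
Lemma 4.1 and (4.1) give $\|\tilde L-L\|+\|\tilde H(\bar h,\cdot)\|\lesssim k^\alpha\delta_n$. By (4.5), $\|\tilde\Delta(\bar h,\cdot)\|\lesssim k^{2\alpha}K^{-m}\lesssim k^\alpha\delta_n$. Together with Lemma 4.2 and (3.1), these bounds show that
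$$\|\tilde L-L\|+\|\tilde Q(\bar h,\cdot)\|\ll\sqrt n\,\tau_n,\qquad \|L\|\lesssim1+k^\alpha\delta_n=1+o(\sqrt n\,\tau_n). \tag{3.3}$$
Lemma 4.4 gives
$$\|Q\|_F\lesssim n\tau_n,\qquad \|\tilde Q-Q\|_F\lesssim\delta_nn\tau_n,\qquad \|Q\|\lesssim k^{-s/2}n\tau_n. \tag{3.4}$$

Take the Gaussian vectors $W,W'$ of Lemma 4.5. We apply (4.6) to each replacement, using $Q(x)-Q(y)=Q(x-y,x+y)$ and $Q(e,z)-Q(W',W)=Q(e-W',z)+Q(W',z-W)$. The result is
$$\begin{aligned}
\hat\theta-\chi_n(\bar f)&=LW'+Q(W')+\mathcal R_1,\\
\theta-\hat\theta&=LW+Q(W)+\mathcal R_2,\\
\vartheta-\hat\theta&=LW+2Q(W',W)+Q(W)+\mathcal R_3,
\end{aligned}\qquad \mathrm E\|\mathcal R_j\|^2=o(\tau_n^2). \tag{3.5}$$
The expectations include the posterior draw. By (4.6), the leading terms have mean square $O(\tau_n^2)$. Part (i) now follows from (3.2) and Markov's inequality.

*Step 3: the limits.* It suffices to argue along subsequences on which $V_{nj}/\tau_n^2\to V_j$ for $j=1,2$. Write $W=\Omega^{1/2}Z$ and $W'=\Omega^{1/2}Z'$, with $Z,Z'$ standard normal and $\Omega=\mathrm D(W)$. The matrix $\Omega$ is block diagonal, with eigenvalues of order $1/n$. For $u\in\mathbb R^p$,
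$$u^T\{LW+Q(W)\}=l^TZ+Z^T\Xi Z,$$
where $\operatorname{tr}\Xi=0$, $\|l\|^2=u^TV_{n1}u$ and $2\|\Xi\|_F^2=u^TV_{n2}u$. By (3.4), $\|\Xi\|\ll\tau_n$. Lemma 4.6 therefore gives
$$\{\hat\theta-\chi_n(\bar f)\}/\tau_n\Rightarrow N(0,V_1+V_2). \tag{3.6}$$

Let $\mathcal G$ be generated by $\mathbb D_n$, the variances $\sigma_c^2$ and $W'$. Given $\mathcal G$, both $\theta-\hat\theta$ and $\vartheta-\hat\theta$ are centered quadratic polynomials in $Z$. The conditional mean squares of $\mathcal R_2$ and $\mathcal R_3$ are $o_P(\tau_n^2)$. In direction $u$, the leading term for $\vartheta$ in (3.5) has conditional variance
$$\|l+2\Xi Z'\|^2+2\|\Xi\|_F^2 .$$
This quantity has mean $\|l\|^2+6\|\Xi\|_F^2=u^T(V_{n1}+3V_{n2})u$ and variance $16\|\Xi l\|^2+32\|\Xi^2\|_F^2=o(\tau_n^4)$.

Lemma 4.6 applies to every deterministic sequence, so its conclusions hold in probability when its hypotheses do. Given $\mathcal G$, the laws of $B(\theta-\hat\theta)/\tau_n$ and $B(\vartheta-\hat\theta)/\tau_n$ thus converge in probability to
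$$N(0,B(V_1+V_2)B^T)\quad\text{and}\quad N(0,B(V_1+3V_2)B^T).$$
The convergence is in the bounded Lipschitz metric, and in total variation under the eigenvalue condition of (ii). Both distances are bounded and convex, so the same convergence holds given $\mathbb D_n$ alone. With (3.2) and (3.6), this proves (ii).

In (iii), $B(V_1+V_2)B^T\ne0$. The norm of the corresponding normal vector has a continuous distribution function that is strictly increasing on $(0,\infty)$. The credible radius for $B\theta$, divided by $\tau_n$, converges in probability to its $(1-\gamma)$-quantile. Equations (3.2) and (3.6) then give the coverage. By Anderson's inequality, the limiting radius for $B\vartheta$ is at least as large. $\square$

**Proof of Proposition 2.1.** Since $\Omega\gtrsim I/n$,
$$u^TV_{n1}u\gtrsim\|u^TL_{f_0}\|^2/n,\qquad u^TV_{n2}u\gtrsim\|u^TQ_{f_0}\|_F^2/n^2.$$

Under (N1), choose smooth $h_1,\dots,h_q$ such that the vectors $B\chi'(f_*)[h_j]$ form the identity matrix. We have $Sh_j\to h_j$ in $C^\alpha$. For small $\eta$ and large $n$, the matrix with columns $BL_{f_0}(Sh_j)$ is therefore within $1/2$ of the identity. As $\|Sh_j\|_2$ is bounded, $\|y^TBL_{f_0}\|\gtrsim1$ uniformly over unit vectors $y$.

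Under (N2), fix a unit vector $y$ and let $u=B^Ty$. Apply Lemma 4.7 with $\lambda=\epsilon k$, and normalize the bumps $h_j$ in $L_2$. By (4.2), $\|h_j-Sh_j\|_{H^\alpha}\lesssim\epsilon\lambda^\alpha$. For a small fixed $\epsilon$, it follows that $|u^TH_{f_*}(h_j,h_j)|\gtrsim k^{2\alpha}$.

The form $H_{f_*}$ vanishes on the orthogonal complement of $\mathbb S_k$. Its Frobenius norm on $\mathbb P$ therefore equals its Hilbert–Schmidt norm on $L_2$. The bumps are orthonormal and their number is of order $k^s$, so
$$\|u^TH_{f_*}\|_F^2\ge\sum_j|u^TH_{f_*}(h_j,h_j)|^2\gtrsim k^{4\alpha+s}.$$
By Lemma 4.4, $k^{-2\alpha-s/2}\|y^TBH_g\|_F$ is Lipschitz in $(y,g)$, uniformly in $n$. A finite cover of the unit sphere makes the lower bound uniform in $y$ and, for small $\eta$, in $g\in\mathcal F$. Finally, $\|\Delta_g\|_F\ll k^{2\alpha+s/2}$, so the bound passes to $Q_g$. $\square$

**Proof of Corollary 2.1.** Since $m_1>2\alpha$, the stated $k$ satisfies (2.2). We have $k^{2\alpha+s/2}\ll\sqrt n$, so $\tau_n\sim n^{-1/2}$ and, by Lemma 4.4, $V_{n2}=o(1/n)$. The inequalities $m>2\alpha+s/4$ and $m>s/2$ give $b_n\ll n^{-1/2}$. Now apply Proposition 2.1, (3.3) and Theorem 2.1.

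For the random design, each entry of $\Gamma_c/n$ is an average of independent variables whose bounds and variances are $O(K^s)$. Let $q_c$ be the value of $q_0$ at the center of $c$. Since $K^s\log n\ll n$, Bernstein's inequality gives $\max_c\|\Gamma_c/n-q_cI\|\to0$ in probability. As $L_{f_0}h=\int(SA)h$,
$$nV_{n1}=\sum_c\frac{v_c}{q_c}\int_c(SA)(SA)^T+o_P(1).$$
The conclusion follows because $SA\to A$ in $L_2$. $\square$

**Proof of Corollary 2.2.** The choice of $k$ gives $k\gtrsim n^{2/(4m+s)}$. This exceeds $k_0$ by a power of $n$ and implies $b_n\lesssim r_n$. The inequalities $m>s/4$ and $m>s/2-2\alpha$, applied to the two terms of $r_n$, give $\omega_nnr_n\ll K^{2\alpha+s/2}$. Hence (2.2) holds.

Since $m\le m_1$, we have $r_n\gtrsim n^{-1/2}$, and so $\tau_n\asymp k^{2\alpha+s/2}/n\asymp\omega_nr_n$. Apply Theorem 2.1 and Proposition 2.1. If only $B\Lambda\not\equiv0$ is assumed, apply the proposition to a row of $B$ with nonzero symbol. The bound on $V_{n1}$ follows from (3.3). $\square$

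**Proof of Theorem 2.2.** It suffices to find a prior on $\mathcal F$ with two properties. Its mixture distribution must be within $1/8$ of $P_{f_*}$ on every event, and it must give probability at least $1/2$ to $|u^T(\chi(f)-\theta_*)|\ge2c_1n^{-\rho}$. If the theorem failed, the event $|T_n-u^T\theta_*|<c_1n^{-\rho}$ would have probability above $7/8$ under $P_{f_*}$ and at most $5/8$ under the mixture, a contradiction.

Let $\mathcal L_h=dP_{f_*+h}/dP_{f_*}$. For uniformly small $h,h'$,
$$\mathrm E_{f_*}(\mathcal L_h\mathcal L_{h'})=\exp\sum_i\mathcal K_i(h(t_i),h'(t_i)),$$
where
$$\mathcal K_i(a,b)=\psi(\xi_a+\xi_b-\xi_0)-\psi(\xi_a)-\psi(\xi_b)+\psi(\xi_0),\qquad \xi_a=(\psi')^{-1}(f_*(t_i)+a).$$
These functions have uniformly bounded derivatives of each order near the origin, and they vanish when $ab=0$. Hence
$$|\mathcal K_i(a,b)|\lesssim|ab|,\qquad \sum_{\pm,\pm}\mathcal K_i(\pm a,\pm a)=O(a^4). \tag{3.7}$$
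Below, $\epsilon$ is a small constant.

*Case $\rho=1/2$.* Choose a smooth $h$ with $u^T\chi'(f_*)[h]\ne0$, and use the point mass at $f_*+\epsilon h/\sqrt n$. The parameter moves by an amount of order $n^{-1/2}$. By (3.7), the chi-square divergence is at most $e^{O(\epsilon^2)}-1$.

*Case $\rho=4(m-\alpha)/(4m+s)$.* Take the bumps of Lemma 4.7 with $\lambda=n^{2/(4m+s)}$. Let $h=\epsilon\lambda^{-m}\sum_j\pm h_j$, with independent fair signs. Then $\|h\|_{C^m}\lesssim\epsilon$ and $\|h\|_{C^\alpha}\to0$, so $f_*+h\in\mathcal F$. Moreover,
$$u^T\{\chi(f_*+h)+\chi(f_*-h)-2\theta_*\}=u^T\chi''(f_*)[h,h]+O(\lambda^{-3(m-\alpha)}).$$
By Lemma 4.7, this has absolute value $\gtrsim\epsilon^2\lambda^{-2(m-\alpha)}=\epsilon^2n^{-\rho}$. At least one member of each pair $\pm h$ therefore gives the required separation.

Since $m>s/4$, (A2) applies to the cubes that carry the bumps. On each of them,
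$$\sum_ih(t_i)^2\lesssim\epsilon^2n\lambda^{-2m-s}=\epsilon^2\lambda^{-s/2}.$$
The second moment of the mixture likelihood ratio factorizes over these cubes. Expanding the exponential and using (3.7) shows that each factor is $1+O(\epsilon^4\lambda^{-s})$. There are $O(\lambda^s)$ factors, so the chi-square divergence is at most $e^{O(\epsilon^4)}-1$.

*Remaining case.* Here $\rho=m/s<4(m-\alpha)/(4m+s)<2(m-\alpha)/s$, so $m>2\alpha$. The function $u^TA$, computed at $f_*$, is continuous and not identically zero. It has constant sign and is bounded away from zero on some cube.

Divide that cube into at least $2(n+n_0)$ and at most $O(n)$ equal subcubes. At least half of them have no design point in their interior. Let $h$ be a sum of identical rescaled nonnegative smooth bumps of height $\epsilon n^{-m/s}$, one inside each empty subcube. Then $f_*+h\in\mathcal F$ and $P_{f_*+h}=P_{f_*}$. Also $|\int u^TAh|\gtrsim\epsilon n^{-m/s}$, whereas the Taylor remainder is $O(n^{-2(m-\alpha)/s})=o(n^{-m/s})$. The point mass at $f_*+h$ has both required properties. $\square$

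## 4. Auxiliary Lemmas

We use standard properties of splines. By rescaling and the equivalence of norms on polynomials, every $h\in\mathbb S_j$ has Lipschitz constant $O(j\|h\|_\infty)$ and satisfies
$$\|h\|_{H^\alpha}\lesssim j^\alpha\|h\|_2,\qquad \|h\|_{C^\alpha}\lesssim j^\alpha\|h\|_\infty,\qquad \|h\|_\infty\lesssim j^{s/2}\|h\|_2. \tag{4.1}$$
For general $h$, $i\in\{0,\alpha\}$ and $i\le\kappa\le\ell$,
$$\|S_jh\|_\infty\lesssim\|h\|_\infty,\qquad \|h-S_jh\|_{C^i}\lesssim j^{i-\kappa}\|h\|_{C^\kappa},\qquad \|h-S_jh\|_{H^\alpha}\lesssim j^{-1}\|h\|_{H^{\alpha+1}}. \tag{4.2}$$
The first bound is de Boor's theorem [13], applied in each coordinate. The other two hold for a local quasi-interpolant $\mathcal I_j$ [22, Chapters 12–13]. They pass to $S_j$ through (4.1) and the identity $S_jh-\mathcal I_jh=S_j(h-\mathcal I_jh)$.

**Lemma 4.1.** *For small $\eta$, $\chi$ is infinitely differentiable on $\mathcal B=\{g:\|g-f_*\|_{C^\alpha}<2\eta\}$, and its first three derivatives are bounded there. Moreover,*
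$$\chi'(g)[h]=\sum_{|r|\le\alpha}\int a_{r,g}\,D^rh\;w, \tag{4.3}$$
$$\chi''(g)[h,h']=\sum_{|r|,|r'|\le\alpha}\int a_{rr',g}\,D^rh\,D^{r'}h'\;w+\sum_{i=1}^{i_0}\mu_{i,g}(h)\,\mu'_{i,g}(h'), \tag{4.4}$$
*where $i_0$ is fixed and the functionals $\mu_{i,g},\mu'_{i,g}$ have the form (4.3). All coefficient functions are continuous in $t$, uniformly bounded, and Lipschitz in $g$ from $C^\alpha$ to the supremum norm. For $g\in\mathcal F$, $\|a_{r,g}\|_{C^{m-\alpha}}\lesssim1$.*

**Proof.** As $g\to f_*$ in $C^\alpha$, $R_g$ and its first two derivatives converge uniformly on $\Theta$. For $g$ near $f_*$, every minimizer therefore lies in a small ball around $\theta_*$ on which $R_g$ is strictly convex. The minimizer is the unique zero of $\dot R_g$ in that ball. The map $(g,\theta)\mapsto\dot R_g(\theta)$ is smooth, so the implicit function theorem gives the smoothness of $\chi$ and
$$\chi'(g)[h]=-\ddot R_g^{-1}\,\partial_g\dot R_g[h]\quad\text{at }\theta=\chi(g).$$

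Let the finite vector $\zeta(g)$ collect $\chi(g)$ and the integrals against $w$ of $G,\dot G,\ddot G$, evaluated at $(t,Jg(t),\chi(g))$. The chain rule gives (4.3) with $a_{r,g}(t)=a_r(t,Jg(t),\zeta(g))$, for fixed smooth functions $a_r$. It also shows that the components of $\zeta'(g)$ have the form (4.3).

Differentiating $a_r$ in its second argument produces the first sum in (4.4), with $a_{rr',g}=\partial a_r/\partial x_{r'}$. Differentiating in the third argument produces the second sum. The bounds follow from the smoothness of these functions on compact sets and the boundedness of $Jg$ in $C^{m-\alpha}$ for $g\in\mathcal F$. $\square$

In particular, $\|\chi''(g)[h,h']\|\lesssim\|h\|_{H^\alpha}\|h'\|_{H^\alpha}$. For the general criterion, we define
$$\Lambda(t,\nu)=w(t)\sum_{|r|=|r'|=\alpha}a_{rr',f_*}(t)\,\nu^{r+r'}.$$
For (1.2) this is (2.6).

The next lemma controls the linear term even when $m<2\alpha$, in which case the coefficients in (4.3) may be too rough for integration by parts.

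**Lemma 4.2.** *We have $\|\chi'(f_0)[f_0-Sf_0]\|\lesssim k^{-2(m-\alpha)}$ and $\|L_{f_0}\|\lesssim k^{(2\alpha-m)_+}$. If $m\ge2\alpha$, then $\chi'(f_0)[h]=\int Ah$, where $A=\sum_r(-1)^{|r|}D^r(a_{r,f_0}w)$ is continuous.*

**Proof.** The last assertion is integration by parts. There are no boundary terms, by (A3).

In general, put $\kappa=m-\alpha$. Extend $a_{r,f_0}$ to $\mathbb R^s$ with a comparable $C^\kappa$-norm. Convolve it, at bandwidth $1/k$, with a smooth compactly supported kernel whose moments of orders $1,\dots,\ell$ vanish. The result $a_r^k$ satisfies
$$\|a_r^k-a_{r,f_0}\|_\infty\lesssim k^{-\kappa},\qquad \|a_r^k\|_{C^j}\lesssim k^{(j-\kappa)_+}$$
for each integer $j\ge0$. With $A_k=\sum_r(-1)^{|r|}D^r(a_r^kw)$, integration by parts gives
$$\chi'(f_0)[h]=\int A_kh+O(k^{-\kappa}\|h\|_{H^\alpha}).$$
For $h\in\mathbb S_k$, both terms are $O(k^{(\alpha-\kappa)_+}\|h\|_2)$, which bounds $L_{f_0}$.

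For $h=f_0-Sf_0$, the remainder is $O(k^{-2\kappa})$ by (4.2). By orthogonality and (4.2),
$$\int A_kh=\int(A_k-SA_k)h=O(k^{-\ell}\,k^{\ell+\alpha-\kappa}\,k^{-m})=O(k^{-2\kappa}).\qquad\square$$

**Lemma 4.3.** *The eigenvalues of $\Gamma_c$ are of order $n$, uniformly in $c$. For $\bar f=\mathrm E\hat f$ and $j=1,2$,*
$$\|\bar f-f_0\|_\infty+\|\nabla_j\bar f\|_\infty\lesssim K^{-m}.$$
*With probability tending to one, $\|\tilde f-f_0\|_{C^\alpha}\lesssim\delta_n=k_0^{\alpha+s/2}n^{-1/2}\log n$.*

**Proof.** Let a polynomial $h$, of degree less than $\ell$ in each variable, have supremum one on $c$. Its gradient there is $O(K)$, so $|h|\ge1/2$ on a subcube occupying a fixed fraction of $c$. By (A2),
$$\sum_{t_i\in c}h(t_i)^2\asymp nK^{-s}\asymp n\int_ch^2.$$
This gives the eigenvalue bounds. Least squares does not increase the sum of squares, so the supremum of a fitted polynomial on $c$ is at most a constant times the largest absolute response in $c$. The same facts hold for the pilot sample, with $n_0$ in place of $n$.

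On each run of cells, $f_0$ is within $O(K^{-m})$ of one Taylor polynomial, which least squares reproduces. Each $\bar f_c$ is therefore within $O(K^{-m})$ of that polynomial on $c$. By the equivalence of norms, the same holds on the whole run. This proves the bounds on $\bar f$. With (4.1)–(4.2), the same argument gives $\|\mathrm E\tilde f-f_0\|_{C^\alpha}\lesssim k_0^{\alpha-m}\lesssim\delta_n$.

Let $\pi_t\in\mathbb S_{k_0}$ represent evaluation at $t$. By (4.1), $\|\pi_t\|_2\lesssim k_0^{s/2}$ and $\|\pi_t\|_\infty\lesssim k_0^s$. Let $g_i$ be the pilot least squares fit to a unit response at $t_i$ and zero responses elsewhere. Since $\|\phi_c(t_i)\|\lesssim K^{s/2}$, we have $\|g_i\|_1\le K^{-s/2}\|g_i\|_2\lesssim1/n_0$. Now
$$(\tilde f-\mathrm E\tilde f)(t)=\sum_i\varepsilon_i\int\pi_tg_i .$$
The weights in this sum are $O(k_0^s/n_0)$. Its variance is also $O(k_0^s/n_0)$, because the coefficients of the pilot least squares fit have dispersion $O(1/n_0)$ in operator norm.

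Replace $\varepsilon_i$ by $\varepsilon_i1\{|\varepsilon_i|\le n^{1/6}\}$. This changes nothing outside an event of probability $O(n_0/n)$. It introduces a mean that is $O(n^{-5/6})$ uniformly in $t$, since fitting and projection are bounded in the supremum norm. By the Lipschitz bound, the supremum of a spline in $\mathbb S_{k_0}$ is at most twice its maximum over a fixed grid of $O(k_0^s)$ points. Bernstein's inequality then shows that, with probability tending to one,
$$\|\tilde f-\mathrm E\tilde f\|_\infty\lesssim\Big(\frac{k_0^s\log n}{n_0}\Big)^{1/2}+\frac{n^{1/6}k_0^s\log n}{n_0}.$$
The first term dominates, because $s/(2\bar m+s)<2/3$. Multiplying by $k_0^\alpha$ and using (4.1) completes the proof. $\square$

**Lemma 4.4.** *For $g\in\mathcal B$, the diagonal cell blocks of $Q_g$ vanish, and*
$$\|\Delta_g(h,h')\|\lesssim k^{2\alpha}(k/K)^s\big(\|\nabla_1h\|_2\|\nabla_2h'\|_2+\|\nabla_1h'\|_2\|\nabla_2h\|_2\big). \tag{4.5}$$
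*Further,*
$$\|H_g\|+\|\Delta_g\|\lesssim k^{2\alpha},\qquad \|H_g\|_F\lesssim k^{2\alpha+s/2},\qquad \|\Delta_g\|_F\lesssim k^{2\alpha+s/2}(k/K)^{s/2}.$$
*The differences $H_g-H_{g'}$ and $\Delta_g-\Delta_{g'}$ obey the same bounds multiplied by $\|g-g'\|_{C^\alpha}$.*

**Proof.** Let $h$ be supported on one cell. The term of $\Delta_g(h)$ indexed by that cell is $H_g(h,h)$. For any other $c$, at least one of $1_c\nabla_1h$ and $1_c\nabla_2h$ is zero, since $c'\ne c''$. Thus $Q_g(h)=0$.

Lemma 4.1 and (4.1) give $\|H_g(h,h')\|\lesssim k^{2\alpha}\|Sh\|_2\|Sh'\|_2$. For $x\in\mathbb S_k$ with $\|x\|_2=1$,
$$\Big|\int_chx\Big|\le\|x\|_\infty K^{-s/2}\|1_ch\|_2\lesssim(k/K)^{s/2}\|1_ch\|_2.$$
Hence $\|S(1_ch)\|_2\lesssim(k/K)^{s/2}\|1_ch\|_2$. Summing over cells by the Cauchy–Schwarz inequality gives (4.5).

The operators $\nabla_j$ are uniformly bounded on $\mathbb P$, because the norms of a polynomial on the cells of a run are comparable. Thus $\|\Delta_g\|\lesssim k^{2\alpha}(k/K)^s$. The Frobenius bounds follow because $H_g$ has rank $O(k^s)$ and $\Delta_g$ has rank $O(K^s)$. The same argument applies to the differences, by the Lipschitz assertion of Lemma 4.1. $\square$

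We record a moment bound for such forms. Let the pairs $(X_c,X_c')$ be centered and independent over cells, with $\mathrm E\|X_c\|^2\le x^2$ and $\mathrm E\|X'_c\|^2\le y^2$. For a real linear form $L$ and a real bilinear form $Q$ with zero diagonal blocks,
$$\mathrm E(LX)^2\le x^2\|L\|^2,\qquad \mathrm E\,Q(X,X')^2\le2x^2y^2\|Q\|_F^2. \tag{4.6}$$
The first bound follows from independence. For the second, the terms of $\sum_{c\ne d}X_c^TQ_{cd}X'_d$ that belong to different unordered pairs $\{c,d\}$ are uncorrelated, and each term has mean square at most $x^2y^2\|Q_{cd}\|_F^2$.

**Lemma 4.5.** *The errors $e=\hat f-\bar f$ and $z=f-\hat f$ can be constructed together with $W$ and a copy $W'$ of $W$ so that the following hold.*

*(a) The quadruples $(e_c,z_c,W_c,W'_c)$ are centered, independent over cells, and independent of the pilot sample.*

*(b) The vector $W$ is independent of $(\mathbb D_n,(\sigma_c^2)_c,W')$, and $z_c=\sigma_cv_c^{-1/2}W_c$.*

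*(c) We have $\max_c\{\mathrm E\|e_c-W'_c\|^2+\mathrm E\|z_c-W_c\|^2\}=o(1/n)$.*

**Proof.** Put $N=nK^{-s}$, which tends to infinity. The vector
$$\sqrt n\,e_c=\sqrt n\,\Gamma_c^{-1}\sum_{t_i\in c}\phi_c(t_i)\varepsilon_i$$
has fixed dimension. It is a sum of $O(N)$ independent terms whose coefficients are $O(N^{-1/2})$. By the continuity of $v$, its dispersion is $nv_c\Gamma_c^{-1}+o(1)$, uniformly in $c$.

Take any sequence of cells along which these matrices converge. Lyapunov's theorem gives a normal limit, and the second moments converge. Weak convergence together with convergence of second moments is equivalent to convergence in the quadratic Wasserstein distance [6, Lemma 8.3]. A subsequence argument therefore yields couplings with $\max_c\mathrm E\|e_c-W'_c\|^2=o(1/n)$. We realize them independently over cells.

Next, generate the $\sigma_c^2$ by (2.3) from new independent chi-square variables. Take $W$ independent of everything so far, and define $z$ as in (b). Then $\hat f+z$ has the posterior distribution given $\mathbb D_n$, and (a) and (b) hold.

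On $c$, the function $f_0$ is within $O(K^{-m})$ of a polynomial. The least squares projection of the error vector has expected squared length $O(1)$. Hence $\mathrm E|\mathrm{RSS}_c-\sum_{t_i\in c}\varepsilon_i^2|=o(n_c)$, and (A1) gives $\mathrm E|\mathrm{RSS}_c/n_c-v_c|\to0$ uniformly in $c$. The ratio of $n_c$ to the chi-square variable is independent of $\mathrm{RSS}_c$ and tends to one in mean. Thus, uniformly in $c$,
$$\mathrm E(\sigma_c-\sqrt{v_c})^2\le\mathrm E|\sigma_c^2-v_c|\to0.$$
This proves the rest of (c). $\square$

**Lemma 4.6.** *Let $Z$ be a standard normal vector whose dimension may depend on $n$. Let $T_n\in\mathbb R^q$ have components $l_j^TZ+Z^T\Xi_jZ-\operatorname{tr}\Xi_j$, where the vectors $l_j$ and the symmetric matrices $\Xi_j$ depend on $n$. Suppose that $\mathrm D(T_n)\to V$ and $\max_j\|\Xi_j\|\to0$. Then $T_n\Rightarrow N(0,V)$, and the convergence is in total variation if $V$ is nonsingular. The same conclusions hold for centered quadratic polynomials $T'_n$ in $Z$ with $\mathrm E\|T'_n-T_n\|^2\to0$.*

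**Proof.** After a rotation, $u^TT_n=\sum_j\{x_jZ_j+y_j(Z_j^2-1)\}$ with $\max_j|y_j|\to0$. Therefore
$$\log\mathrm Ee^{\mathrm iu^TT_n}=-\sum_j\Big\{\tfrac12\log(1-2\mathrm iy_j)+\mathrm iy_j+\frac{x_j^2}{2(1-2\mathrm iy_j)}\Big\}=-\tfrac12\sum_j(x_j^2+2y_j^2)+o(1).$$
This tends to $-u^TVu/2$, which proves weak convergence.

We now use Theorem 4.1 of Nourdin, Nualart and Poly [19]. For vectors of dimension at least two whose components are centered Gaussian polynomials of bounded degree, it states that weak convergence implies convergence in total variation, provided the expected determinant of the Gram matrix of their gradients stays bounded away from zero.

Here the Gram matrix has entries $(l_j+2\Xi_jZ)^T(l_{j'}+2\Xi_{j'}Z)$. Its mean dominates $\mathrm D(T_n)$ as a nonnegative definite matrix, and its entries have variances $O(\max_j\|\Xi_j\|^2)$. Its determinant is nonnegative and, for nonsingular $V$, exceeds $\frac12\det V$ with probability tending to one. The cited theorem therefore applies. If $q=1$, first append an independent standard normal coordinate.

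Finally, $\mathrm E(T'_{nj}-T_{nj})^2=\|l'_j-l_j\|^2+2\|\Xi'_j-\Xi_j\|_F^2$, so $T'_n$ satisfies the same hypotheses as $T_n$. $\square$

**Lemma 4.7.** *Let $\alpha\ge1$ and $u^T\Lambda\not\equiv0$. There are a cube $U$ and a nonzero smooth function $\varphi$, compactly supported in $(0,1)^s$, with the following property. For large $\lambda$, place $\asymp\lambda^s$ disjoint cubes $y_j+(0,1/\lambda)^s$ in $U$, and let $h_j=\varphi(\lambda(\cdot-y_j))$. Then every $h$ in the span of the $h_j$ satisfies*
$$|u^T\chi''(f_*)[h,h]|\gtrsim\lambda^{2\alpha}\|h\|_2^2 .$$

**Proof.** Choose an interior point $t_*$ and a vector $\nu$ with $u^T\Lambda(t_*,\nu)\ne0$. Take $\varphi(y)=\varphi_0(y)\cos(\omega\nu^Ty)$, where $\varphi_0$ is a nonzero smooth bump. As $\omega\to\infty$,
$$\omega^{-2\alpha}\sum_{|r|=|r'|=\alpha}w(t_*)\,u^Ta_{rr',f_*}(t_*)\int D^r\varphi\,D^{r'}\varphi\ \longrightarrow\ \tfrac12u^T\Lambda(t_*,\nu)\int\varphi_0^2 .$$
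Fix $\omega$ so that the left side is nonzero, and take a sufficiently small cube $U$ around $t_*$.

The coefficients are continuous and the $h_j$ have disjoint supports. The terms with $|r|=|r'|=\alpha$ in the first sum of (4.4) therefore add up to a quantity of absolute value $\gtrsim\lambda^{2\alpha}\|h\|_2^2$. The other terms of that sum are $O(\lambda^{2\alpha-1}\|h\|_2^2)$.

For $|r|=\alpha$ we have $\int D^rh_j=0$. In a functional of the form (4.3), we may thus subtract from each top-order coefficient, including its factor $w$, its value at $y_j$ on the $j$th cube. Uniform continuity shows that the functional is $o(\lambda^\alpha)\|h\|_2$. The second sum in (4.4) is consequently $o(\lambda^{2\alpha})\|h\|_2^2$. $\square$

## 5. Examples

Consider the heat equation $\partial_2f=\theta\,\partial_1^2f$, which is the equation simulated in [5], with the criterion (1.2) and a smooth weight $w\ge0$ satisfying the boundary condition in (A3). Here $\alpha=s=2$ and $M=2\int(\partial_1^2f_*)^2w$. Condition (A3) holds if $M>0$ and the minimizer is interior to $\Theta$. Formula (2.6) gives
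$$\Lambda(t,\nu)=-4\theta_*w(t)\nu_1^4/M,$$
so (N2) holds when $\theta_*\ne0$. Condition (N1) holds, for example, at the solution $e^{-\pi^2\theta_*t_2}\sin(\pi t_1)$, which belongs to a smooth family of solutions. If the equation governs the natural parameter of a Poisson or binary response, the symbol is multiplied by a positive function of $t$, and (N2) is unaffected.

Theorem 2.1 of [5] requires $m>6$ here. Corollary 2.1 gives the root-$n$ theorem for $m>9/2$. Corollary 2.2 gives posterior normality and exact coverage for $2<m\le9/2$, with intervals of length of order $\omega_nn^{-2(m-2)/(2m+1)}$. Exact solutions of the heat equation are smooth in the interior, so low smoothness there reflects model error, such as a rough source term omitted from the equation.

The wave equation $\partial_2^2f=\theta\,\partial_1^2f$ has exact solutions of every finite smoothness. Its symbol is
$$\Lambda(t,\nu)=4w(t)\nu_1^2(\nu_2^2-\theta_*\nu_1^2)/M,$$
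which is never identically zero. The same smoothness ranges and rates apply.

## 6. Discussion

The lower bound is over a class that contains functions violating the equation. It shows what is possible when credible sets must remain valid under model error. It does not exclude faster rates when the equation is known to hold, and Remark 2.2 gives a way to obtain them for equations in divergence form. Under misspecification, that criterion defines a different parameter from (1.2).

Below the root-$n$ threshold, the tuning requires a known lower bound on $m$. Joint convergence in total variation is verified there under (N2), which can fail for the full parameter vector when some parameters enter only lower-order terms. Credible balls for the full vector still have exact coverage as long as $\Lambda\not\equiv0$.

When $s>4\alpha$, the range $\alpha<m\le\max(s/4,\,s/2-2\alpha)$ is not covered. In that range, no $k\ll K$ makes the bias bound $b_n$ negligible compared with $\tau_n$. Finally, the results are asymptotic, and we have not studied the finite-sample behavior of the method.
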